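# An Elementary Proof of the Consistency of a Mixed Integer Programming-based Constrained Discriminant Model

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Constrained discrimination maximizes the probability of correct classification under limits on each type of error, with the option of reserving judgment. Brooks and Lee used Vapnik–Chervonenkis (VC) theory to argue that a mixed integer program, DAMIP, is a universally strongly consistent estimator of Anderson's optimal rule for this problem. We give a short proof whose only probabilistic tool is the strong law of large numbers. It rests on one finite partition and on reserving judgment slightly more often. The earlier argument takes as given that rules of Anderson's form are optimal, and we assume nothing further. That premise can fail when scores tie with positive probability, and an example shows that the unqualified claim of universality is false. We prove that the premise is also necessary, so the proof covers every distribution for which the method is consistent at all misclassification limits.

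**Keywords:** constrained discriminant analysis, reserved judgment, mixed integer program, strong consistency, law of large numbers.

## 2 Introduction

A classifier with the smallest total error may still confuse a particular pair of groups too often. Anderson [2] addressed this by limiting each misclassification probability and allowing the classifier to withhold its decision. His optimal rule compares linear combinations of the group densities. Gallagher, Lee, and Patterson [10] estimate the coefficients from training data with a mixed integer program, and Brooks and Lee [4, Theorem 4.4] state that this method is universally strongly consistent when the priors and densities are known.

Related questions arise in Neyman–Pearson classification. Cannon et al. [5] and Scott and Nowak [14] relax the empirical constraints so that the optimal rule remains feasible. Rigollet and Tong [13] show that tightening a constraint can destroy consistency, and they control its cost for convex losses. Tian and Feng [15] treat several groups through Lagrangian duality. These papers analyze other estimators, and the argument in [4] is the only one we know for DAMIP.

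That argument imports the VC inequality, a bound on the shatter coefficients of half-spaces, and a bound for intersections. We replace all three by a brief compactness argument. It also applies an estimate for unconstrained empirical maximizers [4, Corollary 2.4] to a constrained one. This leaves a gap, because the optimal rule may violate the constraints on the training sample. We close it by comparing with a rule that meets slightly smaller limits.

The rest of this section fixes notation and credits the techniques used. Section 3 describes the estimator, and Section 4 proves consistency. Section 5, on which the proof does not depend, shows that the range of the theorem cannot be enlarged.

### 2.1 Classifiers and Misclassification Limits

Let $(X,Y)$ take values in $\mathbb R^d\times\mathcal G$, where $\mathcal G=\{1,\dots,G\}$. Group $h$ has prior probability $\pi_h>0$ and Lebesgue density $f(x|h)$. Put $f(x)=\sum_h\pi_hf(x|h)$ and discard the points where $f(x)=0$. The vector $\eta(x)$ of posterior probabilities has entries $\eta_h(x)=\pi_hf(x|h)/f(x)$.

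A *classifier* is a Borel map $\phi$ into $\{0\}\cup\mathcal G$, where $0$ means reserved judgment. Its *benefit* and *misclassification probabilities* are

$$B(\phi)=P\{\phi(X)=Y\},\qquad M^{hg}(\phi)=P\{\phi(X)=g,\,Y=h\}=E\big[\eta_h(X)I_{\{\phi(X)=g\}}\big].$$

Arrays such as $M(\phi)$ are indexed by pairs $h\ne g$ in $\mathcal G$. Inequalities and limits of arrays are taken entrywise. For limits $\alpha\ge0$, the best possible benefit is

$$V(\alpha)=\sup\{B(\phi):M(\phi)\le\alpha\}.$$

### 2.2 Anderson Optimal Rule

Given multipliers $\lambda_{hg}\ge0$, define the scores

$$L_0=0,\qquad L_g=\eta_g-\sum_{h\ne g}\lambda_{hg}\eta_h\quad(g\in\mathcal G).$$

These are the modified posterior probabilities of [4], after division by $f(x)$ and a rescaling of the multipliers. Let $\phi_\lambda(x)$ be the least index with the largest score.

Write $\mathcal C$ for the class of these rules. Write $\overline{\mathcal C}$ for the larger class in which multipliers may be infinite, with $\infty\cdot0=0$. Infinite multipliers serve to accommodate limits equal to zero. Put

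$$W(\alpha)=\sup\{B(\phi):\phi\in\overline{\mathcal C},\ M(\phi)\le\alpha\}.$$

**Definition 2.1.** An *Anderson optimal rule* for $\alpha$ is a rule $\phi^\dagger\in\overline{\mathcal C}$ with $M(\phi^\dagger)\le\alpha$ and $B(\phi^\dagger)=V(\alpha)$. A distribution has the *Anderson property* if $W(\alpha)=V(\alpha)$ for all $\alpha$.

Brooks and Lee quote Anderson's theorem as supplying $\phi^\dagger$ for any limits [4, Theorem 2.2], and they define consistency by reference to this rule. The Anderson property follows at once from that premise.

**Definition 2.2.** Classifiers $\phi_n$, selected from the first $n$ terms of an i.i.d. sample $(X_j,Y_j)$, are *strongly consistent* for $\alpha$ if, with probability 1,

$$\lim_n B(\phi_n)=V(\alpha)\qquad\text{and}\qquad\limsup_n M(\phi_n)\le\alpha .$$

Since $V(\alpha)=B(\phi^\dagger)$, this is [4, Definition 2.5]. We write the second condition with an upper limit, which is the quantity bounded in [4].

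### 2.3 Origins of the Techniques

Deriving a uniform law of large numbers from finitely many approximating sets is the method of Blum [3] and DeHardt [6]. Gaenssler and Stute [9] studied its formulation through partitions, and Adams and Nobel [1] obtained such partitions for every VC class. Compactness, with separate treatment of lower-dimensional flats, is classical for half-spaces and convex sets [8, 12]. Lemmas 4.1 and 4.2 are therefore direct proofs of facts of a known kind.

Comparison with strictly feasible points is used in chance-constrained programming [11], where their existence near an optimum is assumed. Here the reserved judgment group produces them. Lemma 4.3 plays the part of the convexity estimate in [13], and its stripes are an elementary substitute for the elimination of randomization in [7]. None of these results is assumed below.

## 3 The Estimation Problem

Let $\widehat B_n$ and $\widehat M_n$ be the sample frequencies corresponding to $B$ and $M$. The selected classifier $\phi_n$ is any optimal solution of

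$$\max_{\phi\in\mathcal C}\ \widehat B_n(\phi)\quad\text{subject to}\quad\widehat M_n(\phi)\le a_n. \tag{DAMIP}$$

We allow any arrays $a_n\ge0$ that converge to $\alpha$ with probability 1. This covers both normalizations in [4, Section 3]. The first is $a_n=\alpha$. The second bounds each error count by $\lfloor\beta_{hg}n_h\rfloor$, where $n_h$ is the number of observations from group $h$, and corresponds to $\alpha_{hg}=\pi_h\beta_{hg}$.

The formulation with binary variables in [4] also requires the largest score to be unique at each training point. The next lemma lets us treat the program with or without this requirement.

**Lemma 3.1.** *On any finite set of points, each rule in $\overline{\mathcal C}$ agrees with a rule in $\mathcal C$ whose largest score is unique at those points.*

*Proof.* Replace $\lambda_{hg}$ by $\min\{\lambda_{hg},1/\delta\}+\delta^{G+1-g}$. As $\delta\downarrow0$ the scores converge to their original values, so only ties for the maximum need attention. For small $\delta$, a tied score $L_g$ with $g\ge1$ falls by $\delta^{G+1-g}(1-\eta_g)$, while $L_0$ is unchanged. Here $\eta_g<1$, since otherwise $g$ would be the only maximizer. Hence the least tied index wins outright for small $\delta$. □

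The rule with all multipliers infinite almost surely makes no errors, so the program is almost surely feasible. Its objective takes finitely many values, so an optimum exists.

## 4 Consistency of the Model

Say that a vector $b\in\mathbb R^G$ *cuts* a set if the sign ($-$, $0$ or $+$) of $b\cdot z$ is not constant on it.

**Lemma 4.1.** *Let $\mu$ be a Borel probability measure on $\mathbb R^G$, $U$ a linear subspace, and $\epsilon>0$. There is a finite Borel partition of $U$ such that, for every $b$, the cells cut by $b$ have total measure at most $\epsilon$.*

*Proof.* Use induction on $\dim U$, the case $U=\{0\}$ being trivial. By projecting and rescaling, it suffices to consider unit vectors $b\in U$.

Given a unit vector $v\in U$, choose $\delta>0$ so small that

$$T=\{z\in U:0<|v\cdot z|\le\delta\|z\|\}$$

has measure at most $\epsilon/2$. Partition $U$ into $T$, the two cones $\{z\in U:\pm v\cdot z>\delta\|z\|\}$, and the cells that induction gives for $U\cap v^\perp$ and $\epsilon/2$. If $\|b-v\|<\delta$, then $b$ cuts neither cone, so this partition works for $b$.

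Finitely many such neighborhoods cover the unit sphere of $U$. Take the common refinement of their partitions. It works for every $b$, since refining cannot enlarge the union of the cut cells. □

**Lemma 4.2.** *With probability 1, $\widehat B_n\to B$ and $\widehat M_n\to M$ uniformly on $\mathcal C$.*

*Proof.* Apply Lemma 4.1 to the law of $\eta(X)$, with $U=\mathbb R^G$. Let $P_n$ denote sample frequency, and put

$$\Delta_n=\sum_{A,h}\big|(P_n-P)\{\eta(X)\in A,\ Y=h\}\big|,$$

where $A$ runs over the cells. The sum is finite, so $\Delta_n\to0$ almost surely by the strong law.

A rule $\phi\in\mathcal C$ is determined by the signs of the $K=G(G+1)/2$ differences of its scores, each linear in $\eta$. It is therefore constant on every cell, apart from cells of total probability at most $K\epsilon$. So each of the events $\{\phi(X)=Y\}$ and $\{\phi(X)=g,Y=h\}$ lies between two unions of the events in $\Delta_n$, and these unions differ in probability by at most $K\epsilon$. Its frequency is thus within $K\epsilon+\Delta_n$ of its probability. Let $n\to\infty$, and then $\epsilon\to0$ along a sequence. □

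**Lemma 4.3.** *If classifiers $\psi_n$ satisfy $\limsup_n M(\psi_n)\le\alpha$, then*

$$t\limsup_n B(\psi_n)\le V(t\alpha)\qquad(0<t\le1).$$

*In particular, $tV(\alpha)\le V(t\alpha)$.*

*Proof.* For each pair with $\alpha_{hg}=0$, change $\psi_n$ to $0$ on $\{\psi_n=g,\ \eta_h>0\}$. The probability of this set tends to zero, because for every $\delta>0$

$$P\{\psi_n(X)=g,\ \eta_h(X)>0\}\le P\{0<\eta_h(X)<\delta\}+M^{hg}(\psi_n)/\delta. \tag{1}$$

We may therefore assume that $M^{hg}(\psi_n)=0$ whenever $\alpha_{hg}=0$.

Fix $0<s<t$, and take $n$ so large that $sM^{hg}(\psi_n)<t\alpha_{hg}$ for all other pairs. Follow $\psi_n$ on the stripes $S_k=\{x:(kx_1\bmod 1)<s\}$, and reserve judgment elsewhere. As $k\to\infty$, we have $\int_{S_k}u\to s\int u$ for every integrable $u$: this is clear for indicators of boxes, whose span is dense in $L^1$. The benefit and errors of the striped rule thus tend to $sB(\psi_n)$ and $sM(\psi_n)$, and zero errors stay zero. It meets the limits $t\alpha$ for large $k$, so $sB(\psi_n)\le V(t\alpha)$.

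Let $n\to\infty$ and $s\uparrow t$. Constant sequences give the last assertion. □

**Theorem 4.4.** *For any priors, densities and limits $\alpha\ge0$, the solutions of (DAMIP) satisfy, with probability 1, $\limsup_n M(\phi_n)\le\alpha$ and*

$$\sup_{0<t<1}W(t\alpha)\le\liminf_n B(\phi_n)\le\limsup_n B(\phi_n)\le V(\alpha). \tag{2}$$

*Consequently, (DAMIP) is strongly consistent for all limits and all distributions with the Anderson property.*

*Proof.* Lemma 4.2 gives $M(\phi_n)\le a_n+o(1)$, which is the first assertion. Lemma 4.3 with $t=1$ then gives the upper bound in (2).

Fix $t<1$ and $\psi\in\overline{\mathcal C}$ with $M(\psi)\le t\alpha$. Almost surely, $\widehat M_n(\psi)\le a_n$ for all large $n$. Indeed, this follows from the strong law where $\alpha_{hg}>0$, and where $\alpha_{hg}=0$ the error never occurs. By Lemma 3.1 and the optimality of $\phi_n$, eventually $\widehat B_n(\phi_n)\ge\widehat B_n(\psi)$. Lemma 4.2 and the strong law give $\liminf_n B(\phi_n)\ge B(\psi)$. Countably many pairs $(t,\psi)$ approach the supremum, which proves (2).

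Under the Anderson property, $W(t\alpha)=V(t\alpha)\ge tV(\alpha)$ by Lemma 4.3, so both ends of (2) equal $V(\alpha)$. □

Lebesgue measure was used only for the stripes. For densities with respect to another measure, the same proof applies if randomized classifiers are admitted in $V$: one follows $\psi_n$ with probability $s$.

## 5 Range of Validity

### 5.1 Necessity of the Anderson Property

Consistency can fail even when an Anderson optimal rule exists for the particular limits in use.

**Example 5.1.** Take two groups with equal priors. Let $f(x|1)$ equal $2/3$ on $[0,1)$ and $1/3$ on $[1,2)$, and let $f(x|2)$ take these values in the opposite order. Set $\alpha_{12}=\alpha_{21}=1/6$. The Bayes rule, given by $\lambda=0$, has benefit $2/3$ and meets both limits with equality, so it is Anderson optimal. Every rule in $\mathcal C$ is constant on each interval, and any other such rule has benefit at most $1/2$.

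Let $N$ count the group 2 observations in $[0,1)$. The Bayes rule is infeasible when $N-n/6>0$ under the first normalization, and when $N-n_2/3>0$ under the second. Each expression is a sum of $n$ bounded, centered, nondegenerate i.i.d. variables. By the central limit theorem, $B(\phi_n)\le1/2$ with probability at least $1/2-o(1)$. Thus $B(\phi_n)$ does not converge to $2/3$, even in probability.

In fact Theorem 4.4 has a full converse.

**Proposition 5.2.** *If (DAMIP) is strongly consistent for all limits under a given distribution, then that distribution has the Anderson property.*

*Proof.* Fix $\alpha$ and $0<t<1$. Consistency for $t\alpha$ yields a sequence $\phi_n\in\mathcal C$ with $B(\phi_n)\to V(t\alpha)$ and $\limsup_n M(\phi_n)\le t\alpha$. In each $\phi_n$, set $\lambda_{hg}=\infty$ whenever $\alpha_{hg}=0$. This removes the corresponding errors. It changes the rule only on the sets $\{\phi_n=g,\ \eta_h>0\}$ for those pairs, whose probabilities tend to zero by (1). The new rules lie in $\overline{\mathcal C}$ and eventually meet the limits $\alpha$. Hence $W(\alpha)\ge V(t\alpha)\ge tV(\alpha)$. Let $t\uparrow1$. □

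### 5.2 Distributions without Ties

The Anderson property holds whenever the scores determine the allocation without a tie-breaking convention. This result is essentially Anderson's [2]. We include the standard duality proof, arranged to cover zero limits.

**Proposition 5.3.** *Suppose that, for each finite $\lambda$, the largest score is almost surely unique. Then an Anderson optimal rule exists for every $\alpha\ge0$.*

*Proof.* Uniqueness extends to infinite multipliers, because a tie for the maximum persists when they are replaced by any sufficiently large integer. Put

$$J(\lambda)=E\max_{0\le g\le G}L_g(X)+\sum_{h\ne g}\lambda_{hg}\alpha_{hg}.$$

The maximum lies in $[0,1]$. By dominated convergence, $J$ is a continuous map from the compact set $[0,\infty]^{G(G-1)}$ to $[0,\infty]$. Let $\lambda$ minimize it, so that $J(\lambda)\le J(0)\le1$.

If $\lambda_{hg}=\infty$, then $\alpha_{hg}=0=M^{hg}(\phi_\lambda)$. Otherwise the maximum is 1-Lipschitz in $\lambda_{hg}$, and by uniqueness its derivative is almost surely $-\eta_hI_{\{\phi_\lambda=g\}}$. Hence

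$$\partial J/\partial\lambda_{hg}=\alpha_{hg}-M^{hg}(\phi_\lambda),$$

with a one-sided derivative at zero. Minimality gives $M(\phi_\lambda)\le\alpha$, with equality wherever $\lambda_{hg}>0$. Any classifier $\psi$ with $M(\psi)\le\alpha$ now satisfies

$$B(\psi)=E\,L_{\psi(X)}(X)+\sum_{h\ne g}\lambda_{hg}M^{hg}(\psi)\le J(\lambda),$$

and equality holds for $\psi=\phi_\lambda$. □

A tie forces a nontrivial linear combination of the group densities to vanish. The proposition therefore applies to linearly independent real-analytic densities, including distinct normal densities.

### 5.3 Arbitrary Distributions

Without the Anderson property, failures like Example 5.1 are exceptional. The relaxation used in [5, 14] removes them.

**Corollary 5.4.** *Let the priors and densities be arbitrary.*

*(a) For each array $\gamma\ge0$ and all but countably many $s>0$, (DAMIP) is strongly consistent for $s\gamma$ whenever an Anderson optimal rule exists for those limits.*

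*(b) With $a_n^{hg}=\alpha_{hg}+n^{-1/3}$, (DAMIP) is strongly consistent for every $\alpha$ that has an Anderson optimal rule.*

*Proof.* (a) The monotone function $s\mapsto W(s\gamma)$ has at most countably many discontinuities. At any other $s$, the left side of (2) is $W(s\gamma)$, which equals $V(s\gamma)$ if an Anderson optimal rule exists.

(b) By Hoeffding's inequality, $P\{\widehat M_n^{hg}(\phi^\dagger)>a_n^{hg}\}\le e^{-2n^{1/3}}$. This is summable, so almost surely $\phi^\dagger$ eventually meets the sample constraints. Take $\psi=\phi^\dagger$ in the proof of Theorem 4.4. □

## 6 Conclusion and Discussion

The consistency of DAMIP follows from two observations. One finite partition approximately resolves all of Anderson's rules, so the ordinary strong law controls them simultaneously. Reserving judgment on a small fraction of observations creates room under every positive limit at little cost in benefit. Together they prove consistency at all limits for exactly those distributions for which it is true.

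The partition depends on the distribution, so this proof gives no distribution-free rate for the excess over the limits. Such a rate is not part of the consistency theorem, and VC theory remains the natural tool for obtaining it. As in [4], the priors and densities are taken as known.
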